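\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Error Analysis of the Multilevel Approach\\[2pt]
for Stochastic Nonlinear Optimal Control}}

\vspace{0.3cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study the multilevel Markov chain Monte Carlo estimator of a path integral
control introduced by Jasra, Heng, Xu and Bishop. Their main theorem bounds its
mean squared error, and implies that an error of $\mathcal{O}(\epsilon^2)$ costs
$\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2)$. We give a short, self-contained
proof. The error at each level is written as a centered ergodic average plus a
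two-term remainder, and one fourth moment inequality controls both. No separate
analysis of the variance and the bias of the increments is needed. The argument
also shows that reversibility of the chains and the double sum in the original
bound can be dropped, and it gives the sharp dependence of the constant on the
coarsest level.

\smallskip\noindent
\textbf{Key words:} Path integral control; Multilevel Monte Carlo; Ratio
estimators; Doeblin condition.
\end{abstract}

\section{Introduction}

For a diffusion with additive control and quadratic control cost, the optimal
control can often be expressed through a ratio of two path integrals
\cite{kappen,thijssen}. Jasra, Heng, Xu and Bishop \cite{jhxb} estimate this ratio
by combining particle Markov chain Monte Carlo (MCMC) \cite{andrieu} with the
multilevel method \cite{giles,heinrich}. Following \cite{jklz}, they run one
Markov chain for each pair of consecutive time discretizations and reweight its
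output twice. Each multilevel increment is thus a difference of two ratios of
ergodic averages, and it is biased. Their main result \cite[Theorem 4.1]{jhxb}
bounds the mean squared error (MSE) of the sum of these increments.

The proof in \cite{jhxb} treats the second moment and the bias of an increment
separately. The second moment is obtained by adapting \cite[Theorem 3.1]{jklz},
which rests on the spectral gap of a reversible chain. That result is stated for
bounded test functions, whereas the test function here is an unbounded stochastic
integral. The bias is obtained from a six-term identity of \cite{mlpf}, whose terms
are then split once more. A further proposition and four lemmas supply the
estimates on the weights and the discretization. The products of the biases leave
a double sum over levels in the final bound, and such a sum persists in later
work, for instance \cite{jasrawu}.

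Our proof replaces the two analyses by one. We normalize the weights and center the
test functions \emph{before} comparing two levels. The error of the increment with
step size $h_l$ and $N_l$ samples is then $D_l+R_l$, where $D_l$ is a centered
ergodic average and $R_l$ has two terms, each containing a product of two centered
averages. A fourth moment bound for such averages gives
$$
\|D_l\|_2\leq C(h_l/N_l)^{1/2},\qquad \|R_l\|_2\leq Ch_l^{1/2}/N_l .
$$
The $D_l$ are added by orthogonality and the $R_l$ by the triangle inequality. The
fourth moment bound and the discretization estimate each take a few lines and are
proved in full. Apart from elementary inequalities, we use only Gronwall's lemma
and the Burkholder--Davis--Gundy inequality.

The ingredients have precedents. Linearizing a ratio and bounding the remainder by
H\"older's inequality is classical; see \cite{doukhan,agapiou}. For multilevel
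increments containing a single ratio, an exact decomposition is used in
\cite[Section 3.2]{beskos} with bounded test functions, and the centered form is
used in \cite{madrigal} to obtain a central limit theorem. The moment bound is a
Marcinkiewicz--Zygmund inequality for Markov chains, and we do not claim it as new.
It is proved in \cite{naor} for finite chains with a spectral gap, and such bounds
are commonly derived from the martingale associated with the Poisson equation, as
in \cite{durmus}. We use a one-step form of the martingale argument, in which that
equation need not be solved.

Sections \ref{sec:problem} and \ref{sec:comp} define the target and the estimator.
Section \ref{sec:theory} states the error bound and its consequence for the cost,
and Section \ref{sec:example} checks the constant against an exactly solvable
example. The assumptions and the complete proof are in the appendix.

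\section{Nonlinear stochastic optimal control}\label{sec:problem}

Let $W$ be a standard Brownian motion in $\bbR^d$. The problem in \cite{jhxb} is to
steer the $\bbR^n$-valued process
$$
dX_t=f(X_t)dt+e(X_t)u(t,X_t)dt+g(X_t)dW_t,\qquad X_0=x_0,\quad t\in[0,1],
$$
with a terminal cost $\phi\geq0$, a running cost $\ell\geq 0$ and a quadratic cost
on the control $u$. The matrices $e(x)$ and $g(x)$ have left inverses $e^{-1}(x)$
and $g^{-1}(x)$. As in \cite{jhxb}, errors are measured one component at a time, so
we fix a row $\alpha$ of $e^{-1}g$. Let $Z$ be the uncontrolled process,
$$
dZ_t=f(Z_t)dt+g(Z_t)dW_t,\qquad Z_0=x_0 .
$$
Given $\gamma>0$ and $r\in(0,1]$, the quantity to be estimated is
\begin{equation}\label{eq:target}
u^*=\frac1r\,\frac{\bbE[G^\infty\varphi_\infty]}{\bbE[G^\infty]},
\end{equation}
where
$$
G^\infty=\exp\Big\{-\frac1\gamma\Big(\phi(Z_1)+\int_0^1\ell(Z_s)ds\Big)\Big\},
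\qquad \varphi_\infty=\int_0^r\alpha(Z_s)dW_s .
$$
The path integral formula \cite{thijssen} identifies the optimal control at
$(0,x_0)$ with the limit of \eqref{eq:target} as $r\to0$, when the noise covariance
and the control cost are suitably related through $\gamma$. This serves only as
motivation. Both \cite[Theorem 4.1]{jhxb} and our result concern \eqref{eq:target}
at a given $r>0$.

\section{Computation of optimal control}\label{sec:comp}

All constructions in this section are those of \cite{jhxb}. Put $h_l=2^{-l}$ and let
$M\geq1$ be the coarsest level. We require $r$ to be a multiple of $h_M$; the choice
in \cite{jhxb} is $r=2h_M$ with $M>1$. We write $\pi(\eta)$ for the integral of a
function $\eta$ against a measure $\pi$.

\subsection{Smoothing approach}

For $l\geq M$ let $Z^l$ be the Euler scheme driven by $W$ with step $h_l$, held
constant between grid points. With $\underline t=h_l\lfloor t/h_l\rfloor$,
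\begin{equation}\label{eq:euler}
Z^l_t=x_0+\int_0^{\underline t}f(Z^l_s)ds+\int_0^{\underline t}g(Z^l_s)dW_s .
\end{equation}
The test function and the weight at level $l$ are
$$
\varphi_l=\int_0^r\alpha(Z^l_s)dW_s,\qquad G^l=\prod_{k=1}^{2^l}G^l_k,\qquad
G^l_k=\begin{cases}
\exp\{-h_l\,\ell(Z^l_{kh_l})/\gamma\}, & k<2^l,\\
\exp\{-\phi(Z^l_1)/\gamma\}, & k=2^l.
\end{cases}
$$
Both are functions of the path $Z^l$, because $g^{-1}$ recovers the Brownian
increments from it. The smoothing distribution $\pi^l$ has density proportional to
$G^l$ with respect to the law of $Z^l$, and the discretized control is
$u^l=r^{-1}\pi^l(\varphi_l)$.

\subsection{Multilevel approach}

Set $\Pi_M=\pi^M$ and $\check G^M=G^M$. For $l>M$, let $\Pi_l$ have density
proportional to
$$
\check G^l=\prod_{k\text{ odd}}\big(G^l_k+1\big)
\prod_{k\text{ even}}\max\big\{G^l_k,\,G^{l-1}_{k/2}\big\},
\qquad 1\leq k\leq 2^l,
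$$
with respect to the law of the pair $(Z^l,Z^{l-1})$. This is the measure
$\pi^{l,l-1}$ of \cite{jhxb}. For each $l\in\{M,\dots,L\}$ one runs a Markov chain
targeting $\Pi_l$. Its state may include auxiliary variables, as in particle MCMC.
Let $S_l(\eta)$ be the average of $\eta$ over $N_l$ consecutive states of this chain.
The estimator, denoted by $u^{M:L,N_{M:L}}(0,x_0)$ in \cite{jhxb}, is
\begin{equation}\label{eq:estimator}
\widehat u=\frac1r S_M(\varphi_M)+\frac1r\sum_{l=M+1}^L
\bigg\{\frac{S_l(\varphi_lG^l/\check G^l)}{S_l(G^l/\check G^l)}
-\frac{S_l(\varphi_{l-1}G^{l-1}/\check G^l)}{S_l(G^{l-1}/\check G^l)}\bigg\}.
\end{equation}

\section{Theoretical results}\label{sec:theory}

Conditions (A1--2), listed in Appendix \ref{app:ass}, are implied by the hypotheses
of \cite{jhxb}. Appendix \ref{app:main} proves the following bound.

\begin{theorem}\label{theo:main}
Under (A1--2) there is a finite constant $C$, independent of $r$, $M$, $L$ and the
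sample sizes, such that for all $L>M$ and $N_M,\dots,N_L\geq1$,
\begin{equation}\label{eq:main}
\bbE\big[(\widehat u-u^*)^2\big]\leq
\frac Cr\Big(\frac1{N_M}+\sum_{l=M+1}^L\frac{h_l}{N_l}+h_L\Big).
\end{equation}
In particular, with $C'=C/(rh_M)$,
\begin{equation}\label{eq:original}
\bbE\big[(\widehat u-u^*)^2\big]\leq
C'\Big(\sum_{l=M}^L\frac{h_l}{N_l}
+\sum_{\substack{M<l,q\leq L\\ l\neq q}}\frac{h_l^{1/2}h_q^{1/2}}{N_lN_q}+h_L\Big).
\end{equation}
\end{theorem}

Inequality \eqref{eq:original} is \cite[Theorem 4.1]{jhxb}. It follows from
\eqref{eq:main} because $h_M\leq1$ and the double sum is nonnegative. The statement
in \cite{jhxb} quantifies over $M$ after the constant, but Appendix A.1 of that
paper holds $r=2h_M$ fixed, and this fixes $M$. Section \ref{sec:example} shows that
no constant can work for all $M$, and that the factor $1/(rh_M)$ is optimal.

The cost bound follows by the usual allocation \cite{giles}. Fix $r$ and $M$, and
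let a transition at level $l$ cost $\mathcal{O}(h_l^{-1})$. For small $\epsilon>0$,
take $L=\lceil2\log_2(1/\epsilon)\rceil$ and $N_l=\lceil\epsilon^{-2}Lh_l\rceil$.
Then the right-hand side of \eqref{eq:main} is $\mathcal{O}(\epsilon^2)$, and the
total cost is of order
$$
\sum_{l=M}^L N_lh_l^{-1}\leq\epsilon^{-2}L^2+2^{L+1}
=\mathcal{O}(\epsilon^{-2}\log(\epsilon)^2).
$$

\section{An exact example}\label{sec:example}

Numerical results for $\widehat u$ can be found in \cite[Section 5]{jhxb}. Here we
compute its MSE in one case. Take the scalar model with $f=\phi=\ell=0$ and $e=g=1$,
and let the chain at level $l$ consist of independent draws from $\Pi_l$. These
chains are reversible and (A1--2) hold. All weights are constant and
$\varphi_l=W_r$ at every level. Hence $u^*=0$, the increments in
\eqref{eq:estimator} vanish, and $\widehat u$ is the mean of $N_M$ independent copies
of $W_r/r$. Therefore
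$$
\bbE\big[(\widehat u-u^*)^2\big]=\frac1{rN_M}.
$$
Letting $N_{M+1},\dots,N_L\to\infty$ and then $L\to\infty$ shows that any constant in
\eqref{eq:original} is at least $1/(rh_M)$.

\appendix

\section{Technical results}

We write $\|Y\|_p=\bbE[|Y|^p]^{1/p}$. Constants $C$ may change from line to line. They
depend only on $\gamma$, the dimensions and the constants in (A1--2), and $C_p$ may
depend on $p$ as well. We use the Burkholder--Davis--Gundy inequality
\cite{burkholder,revuz}, combined with Minkowski's inequality, in the following form.
For $p\geq2$, martingale differences $\Delta_i$ and a bounded progressively
measurable process $H$,
\begin{equation}\label{eq:bdg}
\Big\|\sum_{i=1}^N\Delta_i\Big\|_p^2\leq C_p\sum_{i=1}^N\|\Delta_i\|_p^2,\qquad
\Big\|\int_a^bH_sdW_s\Big\|_p^2\leq C_p\int_a^b\|H_s\|_p^2\,ds .
\end{equation}

\subsection{Assumptions}\label{app:ass}

\begin{itemize}
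\item[\textbf{(A1)}] The functions $f$, $g$, $\alpha$, $\phi$ and $\ell$ are bounded
and Lipschitz.
\item[\textbf{(A2)}] The chains at different levels are independent. The chain at
level $l$ is stationary, and the path component of its state has law $\Pi_l$. Its
kernel $K_l$ satisfies $K_l(x,\cdot)\geq\kappa\nu_l$ for every state $x$, where
$\nu_l$ is a probability measure and $\kappa\in(0,1)$ is the same for all levels.
\end{itemize}

\begin{rem}
Independence, stationarity and the Lipschitz property of $f$ and $g$ are standing
hypotheses in \cite{jhxb}, which also assumes reversibility. The minorization is
written there as $K_l\eta(x)\geq\kappa\nu_l(\eta)$ for bounded Lipschitz $\eta$, where
$\eta\geq0$ must be understood (consider $\eta=-1$). This is equivalent to our form.
Indeed, taking $\eta=(1-j\,\mathrm{dist}(\cdot,B))^+$ and $j\to\infty$ gives the
inequality on closed sets $B$, and regularity extends it to Borel sets.
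\end{rem}

\subsection{Proof of Theorem \ref{theo:main}}\label{app:main}

We first normalize and center. For $M\leq l\leq\infty$, with $h_\infty=0$,
$Z^\infty=Z$ and $u^\infty=u^*$, define
$$
\rho_l=\frac{G^l}{\bbE[G^l]},\qquad \xi_l=r^{-1/2}\varphi_l,\qquad
\mu_l=\bbE[\rho_l\xi_l]=r^{1/2}u^l,\qquad F_l=\rho_l(\xi_l-\mu_l).
$$
Then $\bbE[\rho_l]=1$ and $\bbE[F_l]=0$. For finite $l$, let
$\check\rho_l=\check G^l/\bbE[\check G^l]$ be the density of $\Pi_l$.

With $c=\exp\{-(\sup\phi+\sup\ell)/\gamma\}$ we have $c\leq G^l\leq1$. For $l>M$, halve
the odd factors of $\check G^l$, which does not change $\check\rho_l$. The $k$th factor
then lies in $[G^l_k,1]$ for every $k$, so the product lies in $[c,1]$. Hence
\begin{equation}\label{eq:weights}
c\leq\rho_l\leq c^{-1},\qquad c\leq\check\rho_l\leq c^{-1}.
\end{equation}
We need two estimates, whose proofs are in Appendices \ref{app:markov} and
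\ref{app:euler}.

\begin{prop}\label{prop:markov}
Let $(V_i)_{i\geq0}$ be a stationary Markov chain with marginal law $\Pi$, whose
kernel satisfies $K(x,\cdot)\geq\kappa\nu$ for all $x$ and some probability measure
$\nu$. Then for all $\eta\in L^4(\Pi)$ and $N\geq1$,
$$
\Big\|\frac1N\sum_{i=1}^N\eta(V_i)-\Pi(\eta)\Big\|_4
\leq CN^{-1/2}\|\eta\|_{L^4(\Pi)} .
$$
\end{prop}

\begin{prop}\label{prop:euler}
Under (A1), for all $l\geq M$,
$$
\|F_l\|_4\leq C,\qquad
\|F_l-F_\infty\|_4+\|\rho_l-\rho_\infty\|_4+|\mu_l-\mu_\infty|\leq Ch_l^{1/2}.
$$
\end{prop}

\begin{proof}[Proof of Theorem \ref{theo:main}]
For a function $Y$ of $(Z^l,Z^{l-1})$, or of $Z^M$ if $l=M$, put
$A_l(Y)=S_l(Y/\check\rho_l)$. We have $\Pi_l(Y/\check\rho_l)=\bbE[Y]$, and
$\Pi_l(|Y/\check\rho_l|^4)\leq c^{-3}\bbE[Y^4]$ by \eqref{eq:weights}. For $Y\in L^4$,
stationarity and Proposition \ref{prop:markov} therefore give
\begin{equation}\label{eq:A}
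\bbE[A_l(Y)]=\bbE[Y],\qquad \|A_l(Y)-\bbE[Y]\|_4\leq CN_l^{-1/2}\|Y\|_4 .
\end{equation}

Normalizing constants cancel from the ratios in \eqref{eq:estimator}. After
multiplication by $r^{-1/2}$, the two ratios at level $l$ are thus
$A_l(\rho_j\xi_j)/A_l(\rho_j)=\mu_j+A_l(F_j)/A_l(\rho_j)$, for $j=l$ and $j=l-1$. The
$\mu_j$ telescope, and with $D_M=A_M(F_M)$ we get
\begin{equation}\label{eq:error}
r^{1/2}(\widehat u-u^*)=(\mu_L-\mu_\infty)+D_M+\sum_{l=M+1}^L
\bigg\{\frac{A_l(F_l)}{A_l(\rho_l)}-\frac{A_l(F_{l-1})}{A_l(\rho_{l-1})}\bigg\}.
\end{equation}
Since $A_l$ is linear, the term in braces equals $D_l+R_l$, where
$$
D_l=A_l(F_l-F_{l-1}),\qquad
R_l=\frac{D_l\,\{1-A_l(\rho_l)\}}{A_l(\rho_l)}
-\frac{A_l(\rho_l-\rho_{l-1})\,A_l(F_{l-1})}{A_l(\rho_l)\,A_l(\rho_{l-1})}.
$$
By \eqref{eq:weights}, \eqref{eq:A} and Proposition \ref{prop:euler}, we have
$\|D_M\|_4\leq CN_M^{-1/2}$ and, for $l>M$,
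$$
\|D_l\|_4+\|A_l(\rho_l-\rho_{l-1})\|_4\leq C\Big(\frac{h_l}{N_l}\Big)^{1/2},\qquad
\|1-A_l(\rho_l)\|_4+\|A_l(F_{l-1})\|_4\leq \frac{C}{N_l^{1/2}} .
$$
By \eqref{eq:weights}, $A_l(\rho_l)$ and $A_l(\rho_{l-1})$ are at least $c^2$. The
Cauchy--Schwarz inequality now gives $\|R_l\|_2\leq Ch_l^{1/2}/N_l$.

The variables $D_M,\dots,D_L$ are independent and centered, hence orthogonal. Applying
the triangle inequality to the other terms of \eqref{eq:error}, we obtain
$$
r\,\bbE\big[(\widehat u-u^*)^2\big]\leq C\bigg(h_L+\frac1{N_M}
+\sum_{l=M+1}^L\frac{h_l}{N_l}
+\Big(\sum_{l=M+1}^L\frac{h_l^{1/2}}{N_l}\Big)^2\bigg).
$$
Finally, since $N_q\geq1$ and $h_q=2^{-q}$,
\[
\Big(\sum_{l=M+1}^L\frac{h_l^{1/2}}{N_l}\Big)^2
\leq2\sum_{l=M+1}^L\frac{h_l^{1/2}}{N_l}\sum_{q\geq l}h_q^{1/2}
\leq7\sum_{l=M+1}^L\frac{h_l}{N_l}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition \ref{prop:markov}}\label{app:markov}

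\begin{proof}
Fix $N$ and write $\|\eta\|=\|\eta\|_{L^4(\Pi)}$. Let $\Lambda$ be the least number such
that the left-hand side is at most $\Lambda\|\eta\|$ for every $\eta\in L^4(\Pi)$. By
the triangle inequality, $\Lambda\leq2$.

The kernel $Q(x,\cdot)=K(x,\cdot)-\kappa\nu$ is nonnegative, has mass $1-\kappa$ and is
dominated by $K$. H\"older's inequality gives $|Q\eta|^4\leq(1-\kappa)^3K(\eta^4)$.
Integrating against $\Pi=\Pi K$ yields $\|Q\eta\|\leq(1-\kappa)^{3/4}\|\eta\|$. As
$K\eta-Q\eta$ is constant, $K\eta-\Pi(\eta)=Q\eta-\Pi(Q\eta)$, and so
$$
\frac1N\sum_{i=1}^N\eta(V_i)-\Pi(\eta)
=\frac1N\sum_{i=1}^N\big\{\eta(V_i)-K\eta(V_{i-1})\big\}
+\Big(\frac1N\sum_{i=1}^NQ\eta(V_{i-1})-\Pi(Q\eta)\Big).
$$
The terms in braces are martingale differences of $L^4$ norm at most $2\|\eta\|$. By
\eqref{eq:bdg}, their average has $L^4$ norm at most $CN^{-1/2}\|\eta\|$. By
stationarity, the last term has $L^4$ norm at most $\Lambda\|Q\eta\|$. Hence
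$$
\Lambda\leq CN^{-1/2}+(1-\kappa)^{3/4}\Lambda ,
$$
and solving for the finite number $\Lambda$ proves the claim.
\end{proof}

\subsection{Proof of Proposition \ref{prop:euler}}\label{app:euler}

\begin{proof}
Call a family $(Y_l)_{M\leq l\leq\infty}$ \emph{regular} if $\|Y_l\|_p\leq C_p$ and
$\|Y_l-Y_\infty\|_p\leq C_ph_l^{1/2}$ for all $l$ and all $p\in[2,\infty)$. Differences
and expectations of regular families are regular. So are products, by the
Cauchy--Schwarz inequality, and so is the reciprocal of a regular family bounded below
by $c$. The families $(\rho_l)$, $(\mu_l)$ and $(F_l)$ are built from $(\xi_l)$ and
$(G^l)$ by these operations. It therefore suffices to show that the last two are
regular.

We recall the standard bound on $\delta(t)=\|Z_t-Z^l_t\|_p$. By \eqref{eq:euler},
$$
Z_t-Z^l_t=(Z_t-Z_{\underline t})+\int_0^{\underline t}\{f(Z_s)-f(Z^l_s)\}ds
+\int_0^{\underline t}\{g(Z_s)-g(Z^l_s)\}dW_s .
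$$
As $f$ and $g$ are bounded and Lipschitz, \eqref{eq:bdg} shows that $\delta$ is bounded
and that $\delta(t)^2\leq C_ph_l+C_p\int_0^t\delta(s)^2ds$. Gronwall's lemma gives
$\delta(t)\leq C_ph_l^{1/2}$ on $[0,1]$.

Since $\alpha$ is bounded and Lipschitz, \eqref{eq:bdg} now gives
$$
\|\xi_l\|_p\leq C_p,\qquad
\|\xi_l-\xi_\infty\|_p^2\leq\frac{C_p}r\int_0^r\delta(s)^2ds\leq C_ph_l .
$$
For the weights, $-\gamma\log G^l=\phi(Z^l_1)+\int_{h_l}^1\ell(Z^l_s)ds\geq0$ for
$M\leq l\leq\infty$. The map $x\mapsto\exp(-x)$ is Lipschitz on $[0,\infty)$, so by (A1)
\[
\|G^l\|_p\leq 1,\qquad
\|G^l-G^\infty\|_p\leq C\Big(\delta(1)+\int_0^1\delta(s)ds+h_l\Big)
\leq C_ph_l^{1/2}.\qedhere
\]
\end{proof}

\end{document}
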